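# The Exact Accuracy of Distributed Optimization Using only Noisy Signs of Relative State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a network can minimize a sum of convex functions when the agents exchange no messages and observe only noisy signs of relative states. We construct an algorithm whose error at time $k$, multiplied by $\sqrt k$, converges under a mild regularity condition to a Gaussian free field on the network. We then prove that no algorithm does better, even a centralized one. The objectives may be nonsmooth, and the graph may be directed and randomly activated. It follows that replacing real-valued measurements by their signs multiplies the asymptotic running time by exactly $\pi/2$, and we give the corresponding factor for every number of bits. The optimality holds for all moments of order below two, and on no network can it be extended to the second moment. We also show that algorithms linear in signs and gradients cannot beat the rate $k^{-1/4}$. Finally, we evaluate the optimal error for distributed quantile regression.

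**Index Terms.** Distributed optimization, sign of relative state, measurement noise, asymptotic efficiency, effective resistance.

## I. INTRODUCTION

In distributed optimization, the agents of a network seek a minimizer of the sum of their private objectives. Most algorithms, following [1], let neighbors send each other their states. Robots that merely watch one another have much less to work with. They have no message channel and no common origin, and a sensor may report only on which side a neighbor appears to be.

Zhang, You and Başar [2] showed that the sign of the relative state is enough to find an exact minimizer, provided that the sign is correct. Under Gaussian noise they studied the iteration
$$x_i^{k+1}=x_i^k+\lambda\rho^k\sum_j a_{ij}\,\mathrm{sgn}(x_j^k-x_i^k+\epsilon_{ij}^k)-\rho^k\nabla f_i(x_i^k)\tag{1}$$
and proved convergence to a neighborhood of a minimizer, with a radius proportional to the noise level. They left the rate under noise open, and closed by asking how performance trades off against the amount of information used.

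When noisy absolute states are shared, two stepsize sequences restore exact convergence [3]. The best rate we know of in that setting is a root-mean-square error of order $k^{-1/4}$ for smooth, strongly convex objectives [4], [5]. See [6] for recent work on directed graphs with noisy links. Limit laws are known for particular noisy consensus iterations [7], [8], and convergence rates are known for estimation with binary messages [9]. These works do not identify the best accuracy attainable from relative sensing.

The difficulty is that the state has two jobs. It must approach the minimizer, and it is also the only signal that an agent can emit. As the agents converge, this signal vanishes while the noise stays. Moreover, the two ends of a link see different noise, so their updates do not cancel in the sum over agents.

This paper finds the best attainable accuracy, including its constant. Give each edge a conductance equal to the Fisher information of its sensor. We construct a distributed algorithm whose scaled error converges to the Gaussian free field of this electrical network, grounded in a way that the objectives determine (Theorem 1). We show that no algorithm improves on this law, even if all objectives and measurements are handed to a central processor (Theorem 2). For noisy sensors, this answers the question of [2] exactly (Corollary 1).

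We also establish two limitations. The absence of a message channel costs nothing in moments of order below two, but it has a strictly positive cost in mean square (Theorem 3). In addition, no choice of gains or linear memory brings an iteration such as (1) below the rate $k^{-1/4}$ (Theorem 4).

Several ingredients are borrowed. Effective resistance as the variance of estimation from relative measurements appears in [10], and the factor $\pi/2$ is familiar in one-bit estimation of a mean [11]. Signaling through control actions goes back to [12], [13], and was used for robots in [14]. Rare pulses are a standard low-energy signaling method [15], and cutting planes with rounded subgradients are from [16]. Theorem 2 follows the method of Hájek and Le Cam [17]. Theorem 4 is similar in spirit to the failure of linear codes under noisy feedback [18]. The main new fact is that agents with no message channel attain the centralized limit with their actual states, signaling movements included.

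Section II states the problem. Section III presents the algorithm, and Section IV analyzes it. Section V proves its optimality, Section VI gives the two limitations, and Section VII treats quantile regression. Section VIII concludes. Two proofs are placed in appendices.

**Notation.** For $\boldsymbol x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, we write $\bar x=\frac1n\sum_i x_i$, and $\boldsymbol x-v=(x_1-v,\dots,x_n-v)$ for $v\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th unit vector, and $\nabla$ denotes any subgradient. The standard normal distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution. Constants $C$ may depend on the instance, but not on time.

## II. PROBLEM FORMULATION

### A. Graphs and Sensors

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. An edge $e=(i,j)$ means that $i$ can sense $j$. The sets $\mathcal E^k\subseteq\mathcal E$ of active edges are i.i.d. over time, with $p_e=\mathbb P(e\in\mathcal E^k)>0$. Each agent sees which of its own edges are active. If $e=(i,j)$ is active, agent $i$ observes
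$$y_e^k=Q_e(x_j^k-x_i^k+\epsilon_e^k),\qquad \epsilon_e^k\sim\mathcal N(0,\sigma_e^2I_d),\quad\sigma_e>0.\tag{2}$$
The noises are independent of one another and of the active sets. The quantizer $Q_e$ acts on each coordinate. It is nondecreasing and nonconstant, and takes finitely many values. The main example is $Q_e=\mathrm{sgn}$.

For scalar $\epsilon\sim\mathcal N(0,\sigma_e^2)$, define the score and the Fisher information at zero relative state by
$$\psi_e(y)=\sigma_e^{-2}\,\mathbb E[\epsilon\mid Q_e(\epsilon)=y],\qquad J_e=p_e\,\mathbb E\,\psi_e(Q_e(\epsilon))^2 .$$
For the sign, $J_e=2p_e/(\pi\sigma_e^2)$. With $b_e=\mathbf e_j-\mathbf e_i$, put
$$L=\sum_{e\in\mathcal E}J_e\,b_eb_e^{\mathsf T}.$$

The *Gaussian free field* $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$ has $d$ independent coordinate layers, each with law $\mathcal N(0,L^+)$, where $L^+$ is the pseudoinverse. Each coordinate of $\eta_i-\eta_j$ has variance
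$$\Omega_{ij}=(\mathbf e_i-\mathbf e_j)^{\mathsf T}L^+(\mathbf e_i-\mathbf e_j),$$
the effective resistance between $i$ and $j$.

### B. Distributed Optimization Problem

The agents are to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^nf_i(x),$$
where each $f_i:\mathbb R^d\to\mathbb R$ is convex. The optimal value is $f^\star$.

Agent $i$ starts at $\theta_i=x_i^0$, and does not know this absolute position. It knows its objective relative to its starting point, $g_i(u)=f_i(\theta_i+u)$, and it chooses its displacement $u_i^k=x_i^k-\theta_i$.

In a *distributed* algorithm, $u_i^k$ is a measurable function of $g_i$, the past observations of agent $i$, and private randomness. Iteration (1) is of this kind. In a *centralized* algorithm, $u_i^k$ may depend on all the $g_j$, all past observations, and shared randomness. In both cases the graph, labels, sensor laws and time $k$ are known.

We regard $g_1,\dots,g_n$ as fixed and write
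$$F_{\boldsymbol\theta}(x)=\sum_i g_i(x-\theta_i),$$
so that $f=F_{\boldsymbol\theta}$. "Almost every $\boldsymbol\theta$" refers to Lebesgue measure.

**Assumption 1.** The function $f$ has a minimizer $x^\star$ with $\|x^\star-\theta_i\|\le R$ for all $i$, where $R>0$ is known.

Results on disagreement and on objective values need nothing more. To describe the distance to $x^\star$, we need to know how the minimizer responds to small shifts of the objectives.

**Definition 1.** The point $\boldsymbol\theta$ is *regular* if $F_{\boldsymbol\theta}$ has a unique minimizer $x^\star$ and there are a linear map $\Pi:\mathbb R^{nd}\to\mathbb R^d$ and an $\alpha>0$ such that, as $t\downarrow0$,
$$\sup\big\{\|x-x^\star-\Pi\boldsymbol h\|:\ \|\boldsymbol h\|\le t,\ F_{\boldsymbol\theta+\boldsymbol h}(x)\le\inf F_{\boldsymbol\theta+\boldsymbol h}+t^\alpha\big\}=o(t).$$
In that case the *grounded field* is $\boldsymbol\eta^\star=\boldsymbol\eta-\Pi\boldsymbol\eta$.

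A common shift of all objectives shifts the minimizer equally, so $\Pi(v,\dots,v)=v$. The next lemma shows that regularity is a mild condition.

**Lemma 1.**

(a) If each $f_i$ is $C^2$ near $x^\star$ and $H=\sum_i\nabla^2f_i(x^\star)$ is positive definite, then $\boldsymbol\theta$ is regular, with $\Pi\boldsymbol h=H^{-1}\sum_i\nabla^2f_i(x^\star)h_i$.

(b) Let $d=1$, with arbitrary convex $g_i$. Consider the points $\boldsymbol\theta$ for which some $\gamma,\nu>0$ satisfy $f(x)-f^\star\ge\gamma|x-x^\star|^\nu$ whenever $|x-x^\star|\le1$. Almost every such point is regular.

(c) If the $g_i$ are semialgebraic, for example piecewise linear or quadratic on finitely many polyhedra, then almost every $\boldsymbol\theta$ with a unique minimizer is regular.

*Proof.* See Appendix A. ∎

## III. A DISTRIBUTED OPTIMIZATION ALGORITHM WITH NOISY SIGNS

This section describes the algorithm and shows that it solves a slightly shifted copy of the problem.

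### A. The Distributed Optimization Algorithm

Time is divided into epochs $m=1,2,\dots$, with parameters
$$N_m=\lceil\exp(m^{1/2})\rceil,\quad P_m=\lceil\exp(m^{1/4})\rceil,\quad T_m=\Big\lceil\frac{N_m}{m^3P_m}\Big\rceil,\quad a_m=\min\Big\{R,\sqrt{\frac m{T_m}}\Big\}.$$
Let $S_m=N_1+\dots+N_m$. During epoch $m$, agent $i$ holds its displacement at an *anchor* $z_i^m$, except for short pulses. Initially $z_i^1=0$. The algorithm is built from three operations.

*Estimating a relative state.* Define
$$\mu_e(\Delta)=p_e\,\mathbb E\,\psi_e(Q_e(\Delta+\epsilon)).$$
Up to finitely many points, $\psi_e\circ Q_e$ is a nondecreasing, nonconstant step function. Hence $\mu_e$ is smooth and $\mu_e'>0$. Differentiating the Gaussian density gives $\mu_e'(0)=J_e$, and clearly $\mu_e(0)=0$.

A *block* is a scheduled run of steps during which no agent moves. Over a block, the observer of $e$ averages $\psi_e(y_e^k)$, counting inactive steps as zero. It clips the average to $[\mu_e(-14R),\mu_e(14R)]$ and applies $\mu_e^{-1}$. Done in each coordinate, this gives the *block estimate* of the relative state.

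*Sending a bit.* A *slot* consists of $P_m$ blocks of length $T_m$ and has one designated sender. To send 0, the sender stays at its anchor. To send 1, it picks one of the $P_m$ blocks uniformly at random, and adds $a_m$ to its first coordinate during that block.

An observer compares the first coordinate of each block estimate with its estimate from Step 1 below. It reads 1 if some block shows an increase of more than $a_m/2$.

*Announcing a number.* The number is clipped to $[-2^m,2^m]$ and rounded to a multiple of $2^{-m}$, which takes $2m+2$ bits. By strong connectivity, the agents can be listed, starting with the announcer, so that each later agent senses an earlier one. They relay each bit in this order, using at most $n$ slots per bit.

> **Algorithm 1 (epoch $m$)**
>
> 1. **Rest.** All agents stay at their anchors for one block of length $N_m$. Call the block estimates $\hat\Delta_e^m$.
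>
> 2. **Align.** Each agent $i$ announces $\tilde z_i=S_m^{-1}\sum_{l\le m}N_lz_i^l$. For each of its edges it also announces $\tilde\Delta_e=S_m^{-1}\sum_{l\le m}N_l\hat\Delta_e^l$. From the announced values, every agent computes
> $$\hat{\boldsymbol\theta}^m=\arg\min_{\bar\vartheta=0}\sum_{e=(i,j)}J_e\big\|\vartheta_j-\vartheta_i+\tilde z_j-\tilde z_i-\tilde\Delta_e\big\|^2 .$$
>
> 3. **Solve.** Let $\mathcal K_1=\mathcal B:=\{q:\|q\|\le2R\}$. For $t=1,\dots,2dm$, let $q_t$ be the centroid of $\mathcal K_t$. Each agent $i$ announces $g_i(q_t-\hat\theta_i^m)$ and $\nabla g_i(q_t-\hat\theta_i^m)$. Let $V_t$ and $G_t$ be the sums of the announced values and subgradients, and set
> $$\mathcal K_{t+1}=\{q\in\mathcal K_t:G_t^{\mathsf T}(q-q_t)\le0\}.$$
> At the end, let $w^m$ be the first $q_t$ with the least $V_t$.
>
> 4. **Move.** The anchor $z_i^{m+1}$ is the projection of $w^m-\hat\theta_i^m$ onto $\{u:\|u\|\le5R\}$.

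The schedule is fixed in advance and has $O(m^2)$ slots in epoch $m$. If a bit is misread, each agent continues with its own copy of the data. The algorithm uses no Lipschitz constant, and no knowledge of $\Pi$ or $\alpha$.

The slots of epoch $m$ occupy $O(m^2P_mT_m)=o(N_m)$ steps, and $S_m\sim2\sqrt m\exp(\sqrt m)$. Therefore
$$k/S_m\to1\quad\text{uniformly over the times }k\text{ in epoch }m+1.\tag{3}$$

### B. Interpretation as a Shifted Problem

Call epoch $m$ *good* if every coordinate of every block estimate in it has error at most $a_m/5$.

**Lemma 2.** Under Assumption 1, all bits of a good epoch are read correctly. There is a $\kappa>0$ such that epoch $m$ is good with probability at least $1-C\exp(-\kappa m)$.

*Proof.* In a good epoch, the observed increase is at most $2a_m/5$ without a pulse and at least $3a_m/5$ with one. This proves the first claim.

Whatever errors have occurred, each coordinate $\Delta$ of a relative state satisfies $|\Delta|\le2R+10R+R=13R$. Consider a block of length $T$. Let $\delta$ be the block average minus $\mu_e(\Delta)$, and let $\hat\Delta$ be the estimate. The function $\mu_e^{-1}$ is smooth on the clipping interval, and clipping occurs only when $|\delta|$ exceeds a positive constant. Hence
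$$|\hat\Delta-\Delta|\le C|\delta|,\qquad \Big|\hat\Delta-\Delta-\frac{\delta}{\mu_e'(\Delta)}\Big|\le C\delta^2.\tag{4}$$

Given the past and the sender's choice of block, $\delta$ is an average of $T$ bounded, centered, i.i.d. variables. Hoeffding's inequality gives
$$\mathbb P(|\delta|>s)\le2\exp(-Ts^2/C).\tag{5}$$
The epoch has $O(m^2P_m)$ blocks, each of length at least $T_m$, and $T_ma_m^2=m$ for large $m$. A union bound completes the proof. ∎

For the rest of this section and the next, place the origin so that $\bar\theta=0$. This has no effect on the algorithm, and it gives $\|x^\star\|\le R$ and $\|\theta_i\|\le2R$.

Let $\boldsymbol\zeta^m=\hat{\boldsymbol\theta}^m-\boldsymbol\theta$, with $\hat{\boldsymbol\theta}^m$ computed from the announcements as they were sent. Let $\mathcal A_m$ be the event that epoch $m$ is good and $\|\boldsymbol\zeta^m\|\le R$.

**Lemma 3.** For all large $m$, on $\mathcal A_m$ the agents compute the same $w^m\in\mathcal B$, and
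$$F_{\boldsymbol\theta+\boldsymbol\zeta^m}(w^m)\le\min_{\mathcal B}F_{\boldsymbol\theta+\boldsymbol\zeta^m}+C2^{-m},\qquad \theta_i+z_i^{m+1}=w^m-\zeta_i^m.\tag{6}$$

*Proof.* By Lemma 2, all agents hold the same data. For $q\in\mathcal B$ we have $\|q-\hat\theta_i^m\|\le5R$. Thus the projection in Step 4 is inactive, which gives the equality in (6).

A finite convex function has bounded values and subgradients on a bounded set. So for large $m$ nothing is clipped in Step 3, and $V_t,G_t$ are within $C2^{-m}$ of the value and a subgradient of $F:=F_{\boldsymbol\theta+\boldsymbol\zeta^m}$ at $q_t$. It suffices to find one $q_t$ with $F(q_t)\le\min_{\mathcal B}F+C2^{-m}$.

If some $G_t=0$, that $q_t$ qualifies. Otherwise we use Grünbaum's theorem [19]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<2^{-1/2}$ of its volume. The final body thus has volume less than $2^{-dm}\,\mathrm{vol}(\mathcal B)$.

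Let $q^\star$ minimize $F$ on $\mathcal B$. By comparing volumes, some point $q$ of $(1-2^{-m})q^\star+2^{-m}\mathcal B$ was removed at some step $t$. Then $G_t^{\mathsf T}(q-q_t)>0$, and convexity gives
$$F(q_t)\le F(q)+C2^{-m}\le F(q^\star)+C'2^{-m}.\qquad∎$$

## IV. CONVERGENCE ANALYSIS

By Lemma 3, the accuracy of the algorithm is governed by $\boldsymbol\zeta^m$, so we first find the law of this error.

We use the following form of the martingale central limit theorem [20]. Suppose that martingale differences have uniformly bounded fourth moments, and that the averages of their conditional covariances converge in probability to a constant matrix $\Sigma$. Then the sum of the first $T$ of them, divided by $\sqrt T$, converges in distribution to $\mathcal N(0,\Sigma)$.

**Lemma 4.** Under Assumption 1,
$$\mathbb E\|\boldsymbol\zeta^m\|^4\le CS_m^{-2},\qquad \mathbb P(\mathcal A_m^c)\le CS_m^{-2},\qquad \sqrt{S_m}\,\boldsymbol\zeta^m\Rightarrow\boldsymbol\eta .$$

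*Proof.* For $e=(i,j)$, the relative state in Step 1 of epoch $l$ is $\Delta_e^l=\theta_j-\theta_i+z_j^l-z_i^l$. Put
$$W_e^m=S_m^{-1}\sum_{l\le m}N_l(\hat\Delta_e^l-\Delta_e^l).$$
Before rounding, $\tilde\Delta_e-\tilde z_j+\tilde z_i=\theta_j-\theta_i+W_e^m$. This holds even if earlier epochs were bad, because each agent announces its own records. The normal equations of Step 2 give, in each coordinate layer,
$$\boldsymbol\zeta^m=L^+\sum_eJ_eb_eW_e^m+O(2^{-m}).\tag{7}$$

By (4), each coordinate of $S_mW_e^m$ equals
$$\sum_{l\le m}\ \sum_{k\text{ in Step 1 of epoch }l}\frac{\psi_e(y_e^k)-\mu_e(\Delta_e^l)}{\mu_e'(\Delta_e^l)}\tag{8}$$
plus a remainder of size at most $C\sum_{l\le m}N_l\delta_l^2$. Here $\psi_e(y_e^k)$ is zero at inactive steps, and $\delta_l$ is the quantity $\delta$ of (4) for Step 1 of epoch $l$. By (5), the remainder has $L^4$ norm $O(m)=o(\sqrt{S_m})$.

The sum (8) is a martingale with $S_m$ bounded increments, so its $L^4$ norm is $O(\sqrt{S_m})$. With (7), this proves the first claim. The second follows from Markov's inequality and Lemma 2.

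By (6), $\Delta_e^{m+1}=\zeta_i^m-\zeta_j^m$ on $\mathcal A_m$. Hence $\Delta_e^m\to0$ in probability.

Now collect the increments of (8) over all edges and coordinates. Their conditional covariance is a bounded continuous function of the relative states. When these states are zero, the components are centered and independent given $\mathcal E^k$. They are then uncorrelated, with variances $J_e/\mu_e'(0)^2=1/J_e$.

The averaged conditional covariances therefore converge in probability to this diagonal matrix. By the central limit theorem and (7), the layers of $\sqrt{S_m}\,\boldsymbol\zeta^m$ converge to independent centered Gaussian vectors with covariance
$$L^+\Big(\sum_eJ_eb_eb_e^{\mathsf T}\Big)L^+=L^+.\qquad∎$$

We say that $X_k\Rightarrow X$ *with moments below two* if in addition $\sup_k\mathbb E\|X_k\|^r<\infty$ for every $0<r<2$. By uniform integrability, this implies $\mathbb E|X_k|_*^r\to\mathbb E|X|_*^r$ for every seminorm $|\cdot|_*$ and every $0<r<2$.

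The following theorem concerns the actual states at all times, including the times spent signaling.

**Theorem 1.** Under Assumption 1, Algorithm 1 has the following properties.

(a) $\sqrt k\,(\boldsymbol x^k-\bar x^k)\Rightarrow\boldsymbol\eta$ with moments below two.

(b) For every $i$, $\mathbb Ef(x_i^k)-f^\star=O(k^{-1/2})$. Almost surely,
$$\|\boldsymbol x^k-\bar x^k\|+f(x_i^k)-f^\star\le k^{-1/2+o(1)}.$$

(c) If $\boldsymbol\theta$ is regular, then $\sqrt k\,(\boldsymbol x^k-x^\star)\Rightarrow\boldsymbol\eta^\star$ with moments below two, and $\|\boldsymbol x^k-x^\star\|\le k^{-1/2+o(1)}$ almost surely.

*Proof.* Let $k$ lie in epoch $m+1$, and let $\boldsymbol s^k$ be the vector of pulses at time $k$. By (6),
$$x_i^k=w^m-\zeta_i^m+s_i^k\quad\text{on }\mathcal A_m.\tag{9}$$
The states are bounded and $\mathbb P(\mathcal A_m^c)=O(k^{-2})$. So $\mathcal A_m^c$ affects neither the limit laws nor the moment bounds. By Lemma 4 and the Borel–Cantelli lemma, almost surely $\mathcal A_m$ occurs and $\|\boldsymbol\zeta^m\|\le m/\sqrt{S_m}=k^{-1/2+o(1)}$ for all large $m$.

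At most one agent pulses at time $k$, and it does so with probability at most $1/P_{m+1}$. By (3), $ka_{m+1}^2\le Cm^{9/2}P_{m+1}=k^{o(1)}$. Thus $\|\boldsymbol s^k\|\le k^{-1/2+o(1)}$ always, and for $0<r<2$,
$$\mathbb E\|\sqrt k\,\boldsymbol s^k\|^r\le Cm^{9r/4}P_{m+1}^{\,r/2-1}\to0.\tag{10}$$
Since $\bar\zeta^m=0$ and $\boldsymbol\eta$ is symmetric, (a) follows from (3), (9), (10) and Lemma 4.

The $g_i$ are Lipschitz on bounded sets. So on $\mathcal A_m$ we have $|F_{\boldsymbol\theta+\boldsymbol\zeta^m}-f|\le C\|\boldsymbol\zeta^m\|$ throughout $\mathcal B$. As $x^\star\in\mathcal B$, (6) and (9) give
$$f(x_i^k)-f^\star\le C\big(\|\boldsymbol\zeta^m\|+\|\boldsymbol s^k\|+2^{-m}\big).$$
Together with the bounds above, this proves (b).

For (c), uniqueness implies that the minimum of $f$ on the boundary of $\mathcal B$ is strictly greater than $f(x^\star)$. The same is true of $F_{\boldsymbol\theta+\boldsymbol h}$ for small $\boldsymbol h$. By convexity, the minimum of $F_{\boldsymbol\theta+\boldsymbol h}$ on $\mathcal B$ is then global.

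Put $t_m=\max\{\|\boldsymbol\zeta^m\|,S_m^{-1/2}\}$. Since $\ln S_m\sim\sqrt m$, we have $C2^{-m}\le t_m^\alpha$ for large $m$. Definition 1 and (6) now give, on $\mathcal A_m$,
$$\|w^m-x^\star-\Pi\boldsymbol\zeta^m\|\le t_m\,\varepsilon(t_m),$$
where $\varepsilon$ is deterministic and $\varepsilon(t)\to0$ as $t\downarrow0$. We may take $\varepsilon$ bounded, because $w^m\in\mathcal B$. By Lemma 4, $\sqrt{S_m}\,t_m\varepsilon(t_m)$ tends to zero in probability and is bounded in $L^4$. Substituting in (9) proves (c). ∎

**Remark 1.** If the announcements were delivered free of charge, there would be no pulses, and the same proof would give convergence of second moments as well.

## V. OPTIMALITY AND THE PRICE OF QUANTIZATION

This section shows that the laws of Theorem 1 cannot be improved. A null set of initial states has to be excluded, since agents that happen to start at $x^\star$ and never move make no error.

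**Theorem 2.** Fix the $g_i$, a centralized algorithm, a seminorm $|\cdot|_*$ on $\mathbb R^{nd}$, and $r>0$. In this theorem any $Q_e$ may also be the identity, in which case $J_e=p_e/\sigma_e^2$. For almost every $\boldsymbol\theta$ at which $\boldsymbol x^k-\bar x^k\to0$ in probability:

(a) $\limsup_k\ k^{r/2}\,\mathbb E|\boldsymbol x^k-\bar x^k|_*^r\ \ge\ \mathbb E|\boldsymbol\eta|_*^r$;

(b) if $\boldsymbol\theta$ is regular, $\limsup_k\ k^{r/2}\,\mathbb E|\boldsymbol x^k-x^\star|_*^r\ \ge\ \mathbb E|\boldsymbol\eta^\star|_*^r$.

For $r<2$, Algorithm 1 attains equality, for all seminorms at once.

*Proof.* We prove (b). For rational $\beta$ and integer $k_0$, let $\mathcal S$ be the Borel set of initial states at which the minimizer is unique and $k^{r/2}\,\mathbb E|\boldsymbol x^k-x^\star|_*^r\le\beta$ for all $k\ge k_0$.

There are countably many such sets, and almost every point of each is a Lebesgue density point. It is therefore enough to prove $\beta\ge\mathbb E|\boldsymbol\eta^\star|_*^r$ at a density point $\boldsymbol\theta\in\mathcal S$ that is regular and at which consensus is reached in probability.

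*Step 1: the likelihood ratio.* Let $\Lambda_k(\boldsymbol h)$ be the log-likelihood ratio of $\boldsymbol\theta+\boldsymbol h/\sqrt k$ against $\boldsymbol\theta$ for the data before time $k$. The rule that maps data to displacements does not depend on the initial state. Hence $\Lambda_k$ is a sum over the active scalar measurements.

The log-likelihood of one measurement $y$, as a function of its relative state, has first three derivatives
$$\sigma_e^{-2}\,\mathbb E[\epsilon\mid y],\qquad \sigma_e^{-4}\,\mathrm{Var}(\epsilon\mid y)-\sigma_e^{-2},\qquad \sigma_e^{-6}\,\mathbb E\big[(\epsilon-\mathbb E[\epsilon\mid y])^3\mid y\big].$$
The first is centered, and its fourth moment is uniformly bounded by Jensen's inequality. The other two are uniformly bounded, because conditioning a Gaussian variable on an interval does not increase its absolute central moments of order at least one [21, Theorem 5.1].

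With the activation included, the variance of the first derivative equals minus the mean of the second. This is a bounded continuous function of the relative state, with value $J_e$ at zero.

The relative states tend to zero in probability. Apply Taylor's formula, then the martingale central limit theorem to the linear term and the martingale law of large numbers to the quadratic term. With $\mathbf L=L\otimes I_d$, we obtain
$$\Lambda_k(\boldsymbol h)=\boldsymbol h^{\mathsf T}Z_k-\tfrac12\boldsymbol h^{\mathsf T}\mathbf L\boldsymbol h+o_{\mathbb P}(1),\qquad Z_k\Rightarrow Z\sim\mathcal N(0,\mathbf L),\tag{11}$$
uniformly over bounded sets of $\boldsymbol h$.

*Step 2: an upper bound on a Bayes risk.* Define
$$\ell=\min\{|\cdot|_*^r,M\},\qquad A\boldsymbol h=\boldsymbol h-\Pi\boldsymbol h,\qquad U_k=\sqrt k\,(\boldsymbol\theta+\boldsymbol u^k-x^\star),$$
and let $\nu_\tau=\mathcal N(0,\tau^{-1}I)$ with $\tau>0$. If the initial state is $\boldsymbol\theta+\boldsymbol h/\sqrt k\in\mathcal S$, then by regularity the scaled error is $U_k+A\boldsymbol h+o(1)$, uniformly for bounded $\boldsymbol h$.

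The function $\ell$ is bounded and uniformly continuous. Since $\boldsymbol\theta$ is a density point, $\nu_\tau\{\boldsymbol h:\boldsymbol\theta+\boldsymbol h/\sqrt k\notin\mathcal S\}\to0$. Thus
$$\beta\ \ge\ \limsup_k\ \mathbb E_{\boldsymbol\theta}\int\exp(\Lambda_k(\boldsymbol h))\,\ell(U_k+A\boldsymbol h)\,\nu_\tau(d\boldsymbol h).\tag{12}$$

*Step 3: a lower bound on the same risk.* Let $\rho_z(\boldsymbol h)=\exp(\boldsymbol h^{\mathsf T}z-\frac12\boldsymbol h^{\mathsf T}\mathbf L\boldsymbol h)$ and
$$\Psi_K(z)=\inf_{\boldsymbol v}\int_{\|\boldsymbol h\|\le K}\rho_z(\boldsymbol h)\,\ell(\boldsymbol v+A\boldsymbol h)\,\nu_\tau(d\boldsymbol h).$$
This function is continuous and nonnegative. So (11), (12) and Fatou's lemma give $\beta\ge\mathbb E\Psi_K(Z)$. Since $\ell$ is bounded, $\Psi_K\uparrow\Psi_\infty$ as $K\to\infty$, and hence $\beta\ge\mathbb E\Psi_\infty(Z)$.

The measure $\rho_z\,d\nu_\tau$ is $c(z):=\int\rho_z\,d\nu_\tau$ times a Gaussian law with covariance $(\mathbf L+\tau I)^{-1}$. Anderson's lemma [17, Lemma 8.5] states that translating a centered Gaussian vector cannot decrease the mean of a nonnegative function with symmetric convex sublevel sets. Therefore
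$$\Psi_\infty(z)\ge c(z)\,\mathbb E\,\ell(A\boldsymbol\xi_\tau),\qquad\boldsymbol\xi_\tau\sim\mathcal N\big(0,(\mathbf L+\tau I)^{-1}\big).$$
By Fubini's theorem, $\mathbb Ec(Z)=1$. So $\beta\ge\mathbb E\,\ell(A\boldsymbol\xi_\tau)$.

The map $A$ vanishes on the consensus vectors, which form the kernel of $\mathbf L$. Hence $A\boldsymbol\xi_\tau\Rightarrow A\boldsymbol\eta=\boldsymbol\eta^\star$ as $\tau\downarrow0$. Letting $\tau\downarrow0$ and then $M\to\infty$ proves (b).

For (a), define $\mathcal S$ by the risk in (a). Then repeat the argument with $A\boldsymbol h=\boldsymbol h-\bar h$ and $U_k=\sqrt k\,A(\boldsymbol\theta+\boldsymbol u^k)$. Regularity is not needed. ∎

We can now state the tradeoff between information and performance.

**Corollary 1.** Let $Q_e(t)=Q(t/\sigma_e)$ for a common quantizer $Q$. For standard normal $X$, put
$$D=\mathbb E\big(X-\mathbb E[X\mid Q(X)]\big)^2 .$$
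For each criterion in Theorem 2 with $r<2$, the error of Algorithm 1 at time $\lceil k/(1-D)\rceil$ equals, to leading order, the lower bound at time $k$ for centralized algorithms with unquantized measurements. Whenever that bound is nonzero, the factor $1/(1-D)$ cannot be reduced on a set of initial states of positive measure by any algorithm that uses $Q$ and reaches consensus.

*Proof.* By the law of total variance, $J_e=(1-D)p_e/\sigma_e^2$. Quantization therefore multiplies the covariances of $\boldsymbol\eta$ and $\boldsymbol\eta^\star$ by $1/(1-D)$. Apply Theorems 1 and 2. ∎

For a given number of bits, $D$ is minimized by the Lloyd–Max quantizer [22]. This gives the following factors, which depend on neither the network nor the objectives.

| Bits per measured coordinate | 1 (sign) | 2 | 3 | 4 |
|---|---|---|---|---|
| Factor in running time | $\pi/2\approx1.571$ | $1.133$ | $1.036$ | $1.010$ |

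**Remark 2.** Reversing an edge does not change $L$. So the directions of the sensors have no effect on the optimal error, as long as the graph stays strongly connected.

## VI. LIMITATIONS OF DISTRIBUTED AND LINEAR ALGORITHMS

This section explains the restriction to moments below two, and the need for nonlinear processing. Both appear already in the *averaging problem*, where $d=1$, $g_i(u)=u^2/2$, $x^\star=\bar\theta$ and $\boldsymbol\eta^\star=\boldsymbol\eta$. Throughout the section all sensors are signs, and the network is arbitrary.

### A. The Second Moment

The free field satisfies $\mathbb E\,\boldsymbol\eta^{\mathsf T}L\boldsymbol\eta=\mathrm{tr}(LL^+)=n-1$. By Remark 1, a centralized algorithm attains this value. A distributed algorithm needs at least one unit more.

**Theorem 3.** Consider any distributed algorithm for the averaging problem. For almost every $\boldsymbol\theta$ at which $\mathbb E\|\boldsymbol x^k-x^\star\|^2=O(1/k)$,
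$$\limsup_k\ k\,\mathbb E\big[(\boldsymbol x^k)^{\mathsf T}L\boldsymbol x^k\big]\ge n.$$
In particular, no distributed algorithm attains the law in Theorem 1(c) with convergence of second moments on a set of positive measure.

*Proof.* We first bound the information in one sign. A square of side $2s$ lies in a disc of radius $\sqrt2\,s$. Taking Gaussian measures gives $(2\Phi(s)-1)^2\le1-\exp(-s^2)$, which is equivalent to
$$\frac{\Phi'(s)^2}{\Phi(s)(1-\Phi(s))}\le\frac2\pi .$$
Let $I(t)$ be the Kullback–Leibler divergence of a coin with bias $\Phi(t)$ from a fair coin. For $t\ge0$, since $\Phi'$ decreases on $[0,\infty)$,
$$I'(t)=\Phi'(t)\int_0^t\frac{\Phi'(s)\,ds}{\Phi(s)(1-\Phi(s))}\le\frac{2t}\pi .$$
As $I$ is even and $I(0)=0$, we obtain
$$p_e\,I(\Delta/\sigma_e)\le\min\{\tfrac12J_e\Delta^2,\ \ln2\}.\tag{13}$$

Suppose that the theorem fails. Then there are a bounded set $\mathcal S$ of positive measure and constants $\beta<n$, $C$, $k_0$ such that, for all $\boldsymbol\theta\in\mathcal S$ and $k\ge k_0$,
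$$k\,\mathbb E\|\boldsymbol x^k-x^\star\|^2\le C,\qquad k\,\mathbb E\big[(\boldsymbol x^k)^{\mathsf T}L\boldsymbol x^k\big]\le\beta .$$
Draw $\boldsymbol\theta$ uniformly from $\mathcal S$. Let $\mathbb P_k$ be the joint law of $\boldsymbol\theta$, the private randomness, and the observations before time $k$. Let $\mathbb P_k^i$ be the corresponding law when the signs seen by agent $i$ are replaced by independent fair coins.

Under $\mathbb P_k^i$, the displacement $u_i^k$ is independent of $\boldsymbol\theta$. Also, $\bar\theta-\theta_i$ has a bounded density. Hence the event
$$E=\big\{|u_i^k-(\bar\theta-\theta_i)|\le k^{-1/2}\ln k\big\}$$
has $\mathbb P_k^i(E)=O(k^{-1/2}\ln k)$. On the other hand, $\mathbb P_k(E)\to1$ by Chebyshev's inequality. The data processing inequality gives
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_k^i)\ge\mathbb P_k(E)\ln\frac1{\mathbb P_k^i(E)}-\ln2\ge\big(\tfrac12-o(1)\big)\ln k.$$

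Each edge has exactly one observer. So the chain rule and (13) give
$$\sum_{i=1}^n\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_k^i)\le O(1)+\frac12\sum_{t=k_0}^{k-1}\mathbb E\big[(\boldsymbol x^t)^{\mathsf T}L\boldsymbol x^t\big]\le\frac\beta2\ln k+O(1).$$
The two bounds imply $n\le\beta$, a contradiction. ∎

### B. Linear Algorithms

Put $y_e^t=0$ when $e$ is inactive. An algorithm for the averaging problem is *linear* if
$$x_i^k=\beta_i^k+\lambda_i^k\theta_i+\sum_{t<k}\ \sum_{e=(i,j)}c_e^{k,t}y_e^t\tag{14}$$
for some deterministic coefficients that do not depend on $\boldsymbol\theta$.

Since $\nabla f_i(x)=x-\theta_i$, this covers every recursion that is linear in an agent's own past states, gradients and signs. It includes (1) with arbitrary time-varying penalty and stepsize, and its variants with momentum, integral action or local filters. It even allows an agent to use its absolute position.

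**Theorem 4.** For every linear algorithm and almost every $\boldsymbol\theta$,
$$\limsup_k\ k^{1/4}\|\boldsymbol x^k-x^\star\|>0\quad\text{almost surely.}$$

*Proof.* See Appendix B. ∎

On the same problem, Algorithm 1 has error at most $k^{-1/2+o(1)}$ almost surely.

## VII. APPLICATION TO DISTRIBUTED QUANTILE REGRESSION

Let agent $i$ hold a sample $(v_i,o_i)\in\mathbb R^d\times\mathbb R$ and the objective
$$f_i(x)=\chi(o_i-v_i^{\mathsf T}x),\qquad\chi(t)=\max\{\tau t,(\tau-1)t\},$$
where $0<\tau<1$ is the quantile level. Suppose that the minimizer is unique and that exactly $d$ residuals vanish there, with indices in a set $\mathcal I$. The vectors $v_j$, $j\in\mathcal I$, are then linearly independent, since otherwise $f$ would be affine on a segment centered at $x^\star$.

For $x$ near $x^\star$ and small $\boldsymbol h$, use the coordinates $t_j=o_j-v_j^{\mathsf T}(x-h_j)$, $j\in\mathcal I$. Up to a term that does not depend on $x$,
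$$F_{\boldsymbol\theta+\boldsymbol h}=\sum_{j\in\mathcal I}\big(\chi(t_j)+c_jt_j\big),$$
with $c_j$ independent of $\boldsymbol h$. Uniqueness forces each summand to be at least a positive multiple of $|t_j|$. So $\boldsymbol\theta$ is regular, and $\Pi$ is determined by
$$v_j^{\mathsf T}\Pi\boldsymbol h=v_j^{\mathsf T}h_j,\qquad j\in\mathcal I .$$

For $d=1$, the set $\mathcal I$ consists of one agent $j$, and $\eta_i^\star=\eta_i-\eta_j$. Theorem 1 gives
$$\sqrt k\,(x_i^k-x^\star)\Rightarrow\mathcal N(0,\Omega_{ij}).$$
Thus the optimal limiting variance of an agent is its effective resistance to the agent whose sample is fitted exactly.

As an example, take an undirected ring in which both ends of each link have an always active sign sensor of variance $\sigma^2$. Each link has conductance $4/(\pi\sigma^2)$. An agent $l\ge1$ hops from $j$ has $\Omega_{ij}=\pi\sigma^2l(n-l)/(4n)$, and therefore
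$$\mathbb E|x_i^k-x^\star|\sim\sigma\sqrt{\frac{l(n-l)}{2nk}} .$$
The noisy experiment in [2] has $n=8$, $\sigma=3$ and $\tau=0.4$, and its iterates reach only a neighborhood of the quantile. On that instance, the farthest agent under Algorithm 1 has mean error $(3+o(1))/\sqrt k$.

## VIII. CONCLUSIONS

We have determined the optimal error of distributed convex optimization from noisy, quantized relative states. It is a Gaussian free field of size $k^{-1/2}$. The sensors set its conductances, and the objectives set its grounding. Agents with no message channel attain this law in every moment of order below two, and using signs costs a factor $\pi/2$ in time.

The results are asymptotic. Algorithm 1 needs more prior knowledge and memory than (1), and its transient may be very long when $R$ is large compared with the noise. Sharp finite-time bounds remain open, as does the exact mean-square constant, which Theorem 3 separates from the centralized one.

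## APPENDIX A: PROOF OF LEMMA 1

(a) Apply the implicit function theorem to $\sum_i\nabla f_i(x-h_i)=0$. For small $\boldsymbol h$, the minimizer is $x^\star+\Pi\boldsymbol h+o(\|\boldsymbol h\|)$. The functions $F_{\boldsymbol\theta+\boldsymbol h}$ are convex, and uniformly strongly convex on a fixed neighborhood of $x^\star$. So a point with gap at most $t^3$ lies within $O(t^{3/2})$ of the minimizer. Take $\alpha=3$.

(b) It suffices to fix rational $\gamma,\nu$ and consider the set $\mathcal S$ of initial states with these growth constants. Let $\boldsymbol\vartheta'\in\mathcal S$ have minimizer $x'$. Let $x$ have gap at most $\varepsilon<\gamma$ for $F_{\boldsymbol\vartheta}$, and put $\rho=\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|_\infty$. We claim that
$$|x-x'|\le\rho+(\varepsilon/\gamma)^{1/\nu}.\tag{15}$$

Suppose that $s=x-x'-\rho>0$. Then $x-s-\vartheta_i\ge x'-\vartheta_i'$ for every $i$. Increments of a convex function increase to the right, so
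$$\varepsilon\ge F_{\boldsymbol\vartheta}(x)-F_{\boldsymbol\vartheta}(x-s)\ge F_{\boldsymbol\vartheta'}(x'+s)-F_{\boldsymbol\vartheta'}(x')\ge\gamma\min\{s,1\}^\nu .$$
The case $x<x'-\rho$ is symmetric, and (15) follows.

Taking $\varepsilon=0$ shows that the minimizer is a Lipschitz function on $\mathcal S$. Passing to limits in the growth inequality then shows that $\mathcal S$ is closed. Extend the minimizer to a Lipschitz function on $\mathbb R^n$. By the theorems of Rademacher and Lebesgue, almost every $\boldsymbol\theta\in\mathcal S$ is a density point at which the extension has a derivative $\Pi$.

At such a point, every $\boldsymbol\theta+\boldsymbol h$ with $\|\boldsymbol h\|\le t$ lies within $o(t)$ of some $\boldsymbol\vartheta'\in\mathcal S$, uniformly in $\boldsymbol h$. The minimizer for $\boldsymbol\vartheta'$ is $x^\star+\Pi\boldsymbol h+o(t)$. Now (15) with $\varepsilon=t^{2\nu}$ gives regularity.

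(c) We use standard facts from [23]. The set of initial states with a unique minimizer is semialgebraic, and so is the minimizer map $x^\star(\cdot)$ on it. Outside a set of lower dimension, each such state has a compact ball around it on which this map is defined and $C^1$.

For $\boldsymbol\vartheta$ in this ball and $\|v\|\le1$, the function $F_{\boldsymbol\vartheta}(x^\star(\boldsymbol\vartheta)+v)-\min F_{\boldsymbol\vartheta}$ is continuous and semialgebraic, and vanishes only at $v=0$. The Łojasiewicz inequality states that if two continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then in absolute value each is at least a positive multiple of a power of the other. So the function is at least $\gamma\|v\|^\nu$ for some $\gamma,\nu>0$. Take $\alpha=2\nu$, and let $\Pi$ be the derivative of $x^\star(\cdot)$. ∎

## APPENDIX B: PROOF OF THEOREM 4

Draw $\boldsymbol\theta$ from $\mathcal N(0,I)$ and write $\boldsymbol\delta^k=\boldsymbol x^k-\bar\theta$. Suppose that the event $E=\{k^{1/4}\|\boldsymbol\delta^k\|\to0\}$ has positive probability. The events
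$$E_K=E\cap\{\|\boldsymbol\delta^k\|\le k^{-1/4}\text{ for all }k\ge K\}$$
increase to $E$.

Fix $\varepsilon>0$. By Lévy's zero–one law, for all large $K$ the conditional probability of $E_K$, given $\boldsymbol\theta$ and the observations before time $K$, exceeds $1-\varepsilon$ with positive probability. There are finitely many observation histories. So there are one history and a set $\Theta$ of positive measure such that, given this history and any $\boldsymbol\theta\in\Theta$, the event $E_K$ has probability greater than $1-\varepsilon$. We condition on this history, and choose $\varepsilon$ and $K$ below.

For $t\ge K$ and $e=(i,j)$, the conditional mean of $y_e^t$ is $p_e(2\Phi((x_j^t-x_i^t)/\sigma_e)-1)$. With $\gamma_e=p_e\sqrt{2/\pi}/\sigma_e$, we can therefore write
$$y_e^t=\gamma_e(x_j^t-x_i^t)+\omega_e^t,\qquad\omega_e^t=w_e^t+v_e^t.\tag{16}$$
Here $\boldsymbol w^t$ is a bounded martingale difference, and $|v_e^t|\le C|x_j^t-x_i^t|^3$. Solving (14) and (16) recursively gives
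$$\delta_i^k=\alpha_i^k+H_i^k\boldsymbol\theta+\sum_{t=K}^{k-1}M_i^{k,t}\boldsymbol\omega^t,\tag{17}$$
with deterministic scalars $\alpha_i^k$ and row vectors $H_i^k$, $M_i^{k,t}$ that do not depend on $\boldsymbol\theta$. Put $\|M_i^k\|^2=\sum_t\|M_i^{k,t}\|^2$.

*Claim 1: $\|H_i^k\|+\|M_i^k\|=o(k^{-1/4})$ for every $i$.*

Fix $\boldsymbol\theta\in\Theta$. Let $\tau$ be the first $t\ge K$ with $\|\boldsymbol\delta^t\|>t^{-1/4}$. Before $\tau$, the relative states have size at most 2, and the signs are independent given the past and the active set. So the conditional covariance of $\boldsymbol w^t$ is at least $c_0I$, where $c_0\in(0,1]$ depends only on the sensors.

Let $\tilde{\boldsymbol w}^t=\boldsymbol w^t$ for $t<\tau$, and let $\tilde{\boldsymbol w}^t$ consist of fresh fair signs for $t\ge\tau$. Define
$$X=\alpha_i^k+H_i^k\boldsymbol\theta+\sum_tM_i^{k,t}\tilde{\boldsymbol w}^t,\qquad s_k^2=(\alpha_i^k+H_i^k\boldsymbol\theta)^2+\|M_i^k\|^2 .$$
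Orthogonality of martingale differences gives $\mathbb EX^2\ge c_0s_k^2$. Azuma's inequality gives $\mathbb EX^4\le Cs_k^4$. By the Paley–Zygmund inequality,
$$\mathbb P(|X|\ge c_1s_k)\ge c_2,$$
where $c_1,c_2>0$ depend only on the graph and the sensors.

Choose $\varepsilon=c_2/2$. On $E_K$ we have $\tau=\infty$ and $\sum_{t\ge K}\|\boldsymbol v^t\|^2\le C\sum_{t\ge K}t^{-3/2}$. Choose $K$ large enough that this is at most $c_1^2/4$. By the Cauchy–Schwarz inequality, $|\delta_i^k-X|\le c_1s_k/2$ on $E_K$.

Thus, for each $k\ge K$, with probability at least $c_2/2$ the event $E_K$ occurs and $|\delta_i^k|\ge c_1s_k/2$. Since $k^{1/4}\delta_i^k\to0$ on $E_K$, it follows that $s_k=o(k^{-1/4})$.

This holds for every $\boldsymbol\theta\in\Theta$, and $\Theta$ contains $n+1$ affinely independent points. Claim 1 follows.

*Claim 2: The bounds in Claim 1 are impossible.*

Delete the constant terms from (14), including the contribution of the fixed history. Regard (14) and (16) as linear equations in real sequences, with arbitrary inputs $\boldsymbol\theta$ and $\boldsymbol\omega$. Every solution satisfies (17) without the term $\alpha_i^k$.

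First take $\boldsymbol\theta=\mathbf e_1-\mathbf e_2$ and $\boldsymbol\omega=0$. Since $\bar\theta=0$, the states are $\xi_i^k=H_i^k(\mathbf e_1-\mathbf e_2)=o(k^{-1/4})$.

Next take $\boldsymbol\theta=\mathbf e_1$. Give agent 1 the same observations as in the first solution, and give all other agents zero observations. By (14), agent 1 has state $\xi_1^k$, and all other states are zero. Define $\boldsymbol\omega^t$ so that the first equation in (16) holds. Then $\|\boldsymbol\omega^t\|\le C\|\boldsymbol\xi^t\|=o(t^{-1/4})$, and so
$$\Big(\sum_{t=K}^{k-1}\|\boldsymbol\omega^t\|^2\Big)^{1/2}=o(k^{1/4}).$$
In this second solution $\delta_2^k=-1/n$. But (17), Claim 1 and the Cauchy–Schwarz inequality give
$$\frac1n\le o(k^{-1/4})+o(k^{-1/4})\cdot o(k^{1/4})\to0 .$$
This contradiction shows that $E$ has probability zero. The theorem follows by Fubini's theorem. ∎
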